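# Natural Forgetting without Strong Convexity: How Many Tasks Can a Continual Learner Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner loses track of old tasks, and a task that barely affects the model needs little noise to unlearn. Existing guarantees of this natural forgetting require strong convexity, so they give no decay for softmax regression. We ask instead how many tasks $\ell_2$-regularized continual learning can remember at once. For least squares, logistic and softmax regression in dimension $d$, we prove that the squared effects of deleting each task sum to $O(d/\lambda)$, where $\lambda\ge1$ is the regularization weight. This holds for exact retraining on streams of any length and order, provided features are bounded and each task is reasonably fitted when it is learned. Hence only $O(d/(\lambda\gamma^2))$ tasks have influence above $\gamma$. The bound is tight and extends to groups of tasks. It yields a certified unlearning algorithm whose number of stored models is independent of the stream length, and whose storage for one deletion is optimal up to word size. Convexity and smoothness alone are not enough: with the squared hinge loss, a two-parameter model remembers a constant fraction of all its tasks forever.

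## 1 Introduction

Certified unlearning asks for a model that is statistically indistinguishable from one retrained without the deleted data (Guo et al. (2020)). In continual learning, past datasets are unavailable, so retraining is impossible. Anonymous (n.d.) and Hu et al. (2026) study two remedies for the $\ell_2$-regularized learner. The natural forgetting algorithm stores nothing and masks the remaining influence of the deleted tasks with noise. The Hessian-based algorithm estimates that influence, using $O(Td^2)$ storage after $T$ tasks.

Their analysis of natural forgetting is based on age. For $L$-Lipschitz, $\mu$-strongly convex losses, a task followed by $n$ retained tasks has influence at most $(L/\lambda)(\lambda/(\lambda+\mu))^n$. The softmax model in the experiments of Anonymous (n.d.) has $\mu=0$, where this bound is $L/\lambda$ for every task. No bound based on age can decay in this case, since later tasks may never touch the direction that an old task changed.

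The example protects one task by reserving one direction for it, and there are only $d$ directions. This suggests a different question: *how many tasks can keep their influence simultaneously?* Counting parameters does not settle it, because many tasks can leave traces in the same direction. Linearization does not settle it either, because a small error for each task adds up to an error that grows with $T$.

We obtain three results.

- **A fixed budget of influence.** The influence vectors of all past tasks satisfy a Bessel-type inequality whose constant depends on neither $T$ nor $d$ (Theorem 4.1). Consequently, a typical request of $k\le T/2$ tasks moves the model by $O(\sqrt{k(k+d)/(\lambda T)})$. The earlier bound $kL/\lambda$ does not decrease with $T$.
- **Unlearning with bounded storage.** An algorithm that tracks only the tasks still remembered certifies any $k$ deletions at any prescribed accuracy. The number of models it stores does not grow with $T$ (Theorem 5.1).
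- **Limits.** The budget is tight for logistic regression when $k\le\lambda$, and it must grow exponentially in $k/\lambda$ beyond that point. For the squared hinge loss there is no finite budget (Section 6).

Appendix A discusses earlier work and the ideas we borrow.

## 2 Problem Formulation for Counting Remembered Tasks

### 2.1 Continual learning model in Stage I

Task $t\in[T]$ has a convex empirical loss $F_t:\mathbb R^d\to\mathbb R$. From an arbitrary $w_0$, the learner computes

$$w_t=\mathcal A_t(w_{t-1}):=\arg\min_w\ F_t(w)+\tfrac\lambda2\|w-w_{t-1}\|^2. \tag{1}$$

We make no assumption on the distribution or order of the tasks.

**Assumption 2.1.** *Each $F_t=\sum_i\ell_{ti}$ is a finite sum of convex $C^3$ functions. There are matrices $X_{ti}$ with $\|X_{ti}\|_F\le R$ such that, for all $w,u,v$,*

$$|\nabla^3\ell_{ti}(w)[u,u,v]|\le\|X_{ti}v\|\;\nabla^2\ell_{ti}(w)[u,u]. \tag{2}$$

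**Definition 2.1.** *A run of (1) is regular, with positive constants $L,M,\chi$, if the model $w$ obtained right after learning each task $t$ satisfies*

$$\|\nabla F_t(w)\|\le L,\qquad \operatorname{tr}\nabla^2F_t(w)\le M,\qquad \nabla F_t(w)\nabla F_t(w)^\top\preceq\chi^2\nabla^2F_t(w). \tag{3}$$

The last condition says that a task has curvature in the direction in which it moves the model. Some such condition is needed, since linear losses forget nothing. For losses averaged over examples with features $\|x\|\le1$, the constants are as follows.

| Loss | $R$ | $L$ | $M$ | $\chi^2$ is any bound on the task's |
|---|---|---|---|---|
| Least squares | $0$ | $\chi$ | $1$ | mean squared residual |
| Logistic | $1$ | $1$ | $1/4$ | mean of $(1-p_y)/p_y$ |
| Softmax, $q$ classes | $\sqrt{2q}$ | $\sqrt2$ | $1$ | mean of $(1-p_y)/p_y$ |

Here $p_y$ is the probability assigned to the correct label right after the task is learned. Appendix B.1 verifies the table.

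### 2.2 Certified unlearning model in Stage II

For $S\subseteq[T]$, let $w_t^{-S}$ be the result of running (1) up to time $t$ while skipping the tasks in $S$. The *influence* of $S$ is

$$z_t^S:=w_t^{-S}-w_t .$$

We call $S$ *$\gamma$-remembered* if $\|z_T^S\|>\gamma$.

Let $S_{\le t}$ be the set of tasks requested for deletion by time $t$. An algorithm has *approximation error* $\gamma$ if, at every time, it computes a model within $\gamma$ of $w_t^{-S_{\le t}}$. It publishes this model after adding the noise

$$\mathcal N\big(0,\ 2\gamma^2\ln(1.25/\delta)\,\varepsilon^{-2}I\big),\qquad \varepsilon,\delta\in(0,1). \tag{4}$$

Two vectors at distance at most $\gamma$ are $(\varepsilon,\delta)$-indistinguishable under this noise (Dwork & Roth (2014), Theorem A.1). Each published model is therefore indistinguishable from the retrained model published with the same noise. This is $(\varepsilon,\delta)$-certified continual unlearning in the form used by Hu et al. (2026).

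## 3 Preliminary Results on a Single Learning Step

We first show that a learning step can act nonlinearly on an influence vector only by shortening it. Put

$$f(u):=2\cosh u-2=(2\sinh(u/2))^2,$$

and read $f(u)/u^2$ as $1$ at $u=0$. For a fixed task $t$, write

$$X_i=X_{ti},\qquad H_i=\nabla^2\ell_{ti}(w_t)/\lambda,\qquad H=\textstyle\sum_iH_i,\qquad P=P_t=(I+H)^{-1}.$$

**Lemma 3.1.** *Suppose Assumption 2.1 holds. For $z\in\mathbb R^d$, let $z'=\mathcal A_t(w_{t-1}+z)-w_t$, $D=\langle z-z',z'\rangle$ and $J=\|z-z'\|$. Then $D\ge0$ and $\|z\|^2-\|z'\|^2=2D+J^2$. Moreover, for every unit vector $v$,*

$$\|z'-Pz\|\le RD, \tag{5}$$

$$\langle v,z'-Pz\rangle^2\le D\sum_i\langle Pv,H_iPv\rangle\,f(\|X_iz'\|), \tag{6}$$

$$J^2\le\sum_i\langle z,H_iz\rangle\,\frac{f(\|X_iz\|)}{\|X_iz\|^2}. \tag{7}$$

**Proposition 3.2.** *Suppose also that the run without deletions is regular, and let $|S|\le k$. Then*

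$$\max_t\|z_t^S\|\le\frac{kL}\lambda,\qquad \sum_{t\notin S}\big(\|z_{t-1}^S\|^2-\|z_t^S\|^2\big)\le\Big(\frac{kL}\lambda\Big)^2. \tag{8}$$

*Define $\hat z_0=0$, $\hat z_t=P_t\hat z_{t-1}$ for $t\notin S$, and $\hat z_t=\hat z_{t-1}+w_{t-1}-w_t$ for $t\in S$. Then $\|z_T^S-\hat z_T\|\le\frac R2(kL/\lambda)^2$.*

Both proofs are in Appendix B. The vector $\hat z_T$ is the Hessian-based correction of Anonymous (n.d.) for one request made at time $T$. Its error is thus of second order uniformly in $T$, even when $\mu=0$. This does not yet answer our question, because the squared errors for $T$ different requests could sum to a quantity of order $T$.

## 4 Natural Forgetting without Strong Convexity

Our main theorem bounds the exact influences of many requests at once. For $k\ge1$, let $B=kRL/\lambda$ and

$$V_k:=\frac{2k}{\lambda}\Big[\Big(1+\frac M\lambda\Big)\chi^2+M\Big(\frac{kL}\lambda\Big)^2\Big]\exp\Big(1+B+\Big(2+\frac{3M}\lambda\Big)B^2\Big). \tag{9}$$

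For fixed $R,L,M,\chi$ and $k\le\lambda$, we have $V_k=O(k/\lambda)$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds and the run without deletions is regular. Give each $S\subseteq[T]$ with $|S|\le k$ a weight $p_S\ge0$, such that $\sum_{S\ni t}p_S\le1$ for every $t$. Then, for every $\lambda>0$,*

$$\sum_Sp_S\,z_T^S(z_T^S)^\top\preceq V_k\,I. \tag{10}$$

*In particular,*

$$\sum_{s=1}^T\big\|w_T^{-\{s\}}-w_T\big\|^2\le d\,V_1 .$$

Appendix C.1 contains the proof, which has two ingredients. First, a task that writes new influence in some direction also contracts old influence in that direction. Second, nonlinear steps can turn old influence vectors toward a common direction, but Lemma 3.1 charges this turning to the length they lose. We discount each vector by its lost length and show that the discounted total never exceeds one in any direction.

**Corollary 4.2.** *Under the same hypotheses, the following hold for every $\gamma>0$.*

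1. *Any family of disjoint $\gamma$-remembered requests of size at most $k$ has at most $dV_k/\gamma^2$ members. In particular, at most $dV_1/\gamma^2$ single tasks are $\gamma$-remembered.*
2. *Some set of at most $kdV_k/\gamma^2$ tasks meets every $\gamma$-remembered request of size at most $k$.*
3. *For any unit vector $x$, at most $V_1/\gamma^2$ tasks change the score $\langle x,w_T\rangle$ by more than $\gamma$ when deleted singly. This bound is independent of $d$.*

The remembered tasks need not be recent, but they form a vanishing fraction of a long stream. This gives a guarantee for typical requests of any size.

**Proposition 4.3.** *Suppose Assumption 2.1 holds and all runs with fewer than $k$ deletions are regular. For a uniformly random $S\subseteq[T]$ of size $k$,*

$$\mathbb E\|z_T^S\|^2\le\frac{2k(k+d)\,V_1}{T-k+1}. \tag{11}$$

These consequences are proved in Appendix C.2. Take $\gamma^2$ to be the right side of (11) divided by $\beta\in(0,1)$. By Markov's inequality, publishing $w_T$ with the noise (4) certifies all but a fraction $\beta$ of the requests of size $k$. This uses no storage, and the noise tends to zero as $T$ grows. Certifying every request requires knowing the exceptions, which the next algorithm does.

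## 5 Core-Based Continual Unlearning Algorithm

### 5.1 Algorithm design

Let $k$ bound the total number of deleted tasks. Alg. 1 keeps a *core* $K$ of tasks, together with the exact model $w_t^{-A}$ for every $A\subseteq K$ with $|A|\le k$. A task leaves the core once deleting it has little effect on every stored model that can still accept a deletion. The algorithm uses no Hessians and no past data.

**Algorithm 1:** Core-based continual unlearning, with parameters $k$ and $\gamma$

Start with $K=\emptyset$ and the model $w_0$. For $t=1,2,\dots$:

*Stage I: learning and pruning.*

1. For every stored $A$, set $w_t^{-A}=\mathcal A_t(w_{t-1}^{-A})$. If $|A|<k$, also store $w_t^{-(A\cup\{t\})}=w_{t-1}^{-A}$. Add $t$ to $K$.
2. Call $s\in K$ removable if $\|w_t^{-(A\cup\{s\})}-w_t^{-A}\|\le\gamma/k$ for all $A\subseteq K\setminus\{s\}$ with $|A|<k$. While a removable task exists, remove it from $K$ and discard the models whose index sets contain it.

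*Stage II: unlearning and publishing.*

3. Mark the newly requested tasks that lie in $K$. Publish $w_t^{-(S_{\le t}\cap K)}$ with the noise (4).

### 5.2 Performance analysis

**Theorem 5.1.** *For convex tasks and any request sequence that deletes at most $k$ tasks, Alg. 1 has approximation error $\gamma$ and is $(\varepsilon,\delta)$-certified. Under the hypotheses of Proposition 4.3, after every pruning step,*

$$|K|\le N_k:=\big(1+4k^3dV_k/\gamma^2\big)^k,$$

*so at most $(N_k+2)^k$ models are stored at any time. For $k=1$, at most $dV_1/\gamma^2+2$ models are stored.*

See Appendix D for the proof. For $L$-Lipschitz losses, the expected unlearning loss is at most $L\gamma\big(1+\sqrt{2d\ln(1.25/\delta)}/\varepsilon\big)$, which can be made arbitrarily small by the choice of $\gamma$.

The algorithm does not need to know $R$, $L$, $M$ or $\chi$. These constants control its storage and play no role in its certificate. As in the two main algorithms of Anonymous (n.d.), the certificate covers each published model and does not cover the internal state.

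## 6 Lower Bounds

In this section a *logistic task* has the loss $\ln(1+e^{-\langle x,w\rangle-c})$, with $\|x\|\le1$ and a fixed offset $c$. Thus $R=L=1$ and $M=1/4$. The constructions are in Appendix E.

**Proposition 6.1.** *Let $\lambda\ge1$.*

1. *Let $T\ge\lambda d/8$ be a multiple of $d$. There is a stream of $T$ logistic tasks, all of whose runs are regular with $\chi^2=2$, in which every request of size $k$ has $\|z_T^S\|^2\ge k(k+d)/(70\lambda T)$. For $k\le T/d$, the constant in (10) for this stream is at least $k/(70\lambda)$.*
2. *Let $\gamma\le1/(100\lambda)$. Suppose a deterministic algorithm without access to past data has approximation error $\gamma$, for $k=1$, on all logistic streams whose full run is regular with $\chi=1$. Then it needs at least $d^2/(10^5\lambda\gamma^2)$ bits of storage.*

Up to constants, Theorem 4.1 is therefore tight for $k\le\lambda$, and Proposition 4.3 is tight for $k\le T/2$. For one deletion, Alg. 1 stores $O(d^2/(\lambda\gamma^2))$ numbers, which matches part 2 up to word size.

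The exponential factor in (9) is also unavoidable.

**Proposition 6.2.** *For every $\lambda>0$ and $k\ge1$, there is a stream of logistic tasks in $\mathbb R^2$ whose full run is regular with $\chi=1$, and which has at least $\lfloor e^{k/(6\lambda)}/10\rfloor$ disjoint requests of size $k$, each with influence of norm at least $k/(17\lambda)$.*

Each of these requests is within a factor $17$ of the largest influence allowed by (8). Taking $k=1$ shows that a weakly regularized classifier can remember exponentially many tasks in $1/\lambda$.

Finally, Assumption 2.1 cannot be replaced by convexity and smoothness.

**Proposition 6.3.** *For $w=(x,y)\in\mathbb R^2$, repeat $n$ times the cycle of squared hinge losses*

$$\tfrac12(1-x)_+^2,\qquad \tfrac12(1-x-y)_+^2,\qquad \tfrac12(1+x)_+^2 .$$

*For every $\lambda>0$, there is an initial model for which the run is periodic, all residuals right after learning are at most $1$, and at least $n-\lfloor\lambda/4\rfloor$ tasks have influence of norm at least $1/(16\lambda+8)$.*

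## 7 Conclusion

Without strong convexity, age does not determine whether a task is forgotten. For least squares, logistic and softmax regression, however, all tasks share a budget of influence that is linear in the dimension and independent of the stream length. Natural forgetting therefore handles typical requests, and a bounded core handles the rest.

Two quantitative gaps remain. For $k\gg\lambda\ge1$, the logarithm of the best constant in (10) lies between $\Omega(k/\lambda)$ and $O(k^2/\lambda^2)$. For $k>1$, we do not claim that the storage of Alg. 1 is optimal.

## References

Anonymous. Machine unlearning meets continuous learning: A theoretical foundation. Manuscript under review, n.d.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

N. Doikov and A. Koloskova. On optimization complexity of second-order certified unlearning. arXiv:2607.20192, 2026.

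C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 1960.

S. Ganguli, D. Huh, and H. Sompolinsky. Memory traces in dynamical systems. *PNAS*, 2008.

S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. *ICML*, 2020.

S. Hara, A. Nitanda, and T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 1996.

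Y. Hu, L. Duan, and Q. Zhang. The forgetting-retention dilemma: Certified unlearning theory in continual learning. *ICML*, 2026. arXiv:2606.29832.

L. Lu, A. Sekhari, and K. Sridharan. System-aware unlearning algorithms: Use lesser, forget faster. arXiv:2506.06073, 2025.

D. Pregibon. Logistic regression diagnostics. *Annals of Statistics*, 1981.

X. Qiao, M. Zhang, M. Tang, and E. Wei. Hessian-free online certified unlearning. arXiv:2404.01712, 2024.

L. Radić, V. Singhal, and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

## A Related Works

The framework and both baseline algorithms come from Anonymous (n.d.) and Hu et al. (2026). The latter allow $\mu\le0$, but their natural forgetting bound decays only for $\mu>0$. The bound $kL/\lambda$ in (8) is the usual nonexpansiveness argument, as in Hardt et al. (2016).

The linear case of our question has classical antecedents. Leverage scores in batch regression sum to the dimension, including the linearized logistic scores of Pregibon (1981). Ganguli et al. (2008) bound the total memory of a linear recurrent network by its size. The closest in technique is the energy argument for the LMS filter by Hassibi et al. (1996). It essentially gives Theorem 4.1 for least squares with $k=1$, and identity (14) below is of that type. Our contribution is the inequality for exact deletions under nonlinear updates, where each retrained trajectory encounters different Hessians.

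Condition (2) and the Hessian comparison it implies follow Bach (2010). Doikov & Koloskova (2026) use such a condition for Newton-type unlearning in the batch setting. Hara et al. (2019), Qiao et al. (2024) and Gunn (2026) estimate the effects of deletions from derivatives along the training path, whereas we bound how many of these effects can be large.

Lu et al. (2025) limit the number of influential examples by making the learner sample selectively. Our learner is unchanged. Radić et al. (2026) prove general information lower bounds for unlearning without retained data. The branching argument in Appendix D follows the proof of the sunflower lemma (Erdős & Rado (1960)).

## B Missing Details from Sections 2 and 3

### B.1 Constants for the standard losses

Consider the softmax loss as a function of the logits, with predicted distribution $p$. Its first three derivatives, in the directions $[v]$, $[u,u]$ and $[u,u,v]$, are

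$$\mathbb E_pv-v_y,\qquad \operatorname{Var}_p(u),\qquad \mathbb E_p\big[(u-\mathbb E_pu)^2(v-\mathbb E_pv)\big].$$

The third has absolute value at most $\sqrt2\|v\|\operatorname{Var}_p(u)$. So (2) holds with $X=\sqrt2\,I_q\otimes x^\top$. The gradient has norm at most $\sqrt2$, and the Hessian has trace at most $1$.

Since $v_y-\mathbb E_pv=\operatorname{Cov}_p(v,\mathbf 1_y/p_y)$, Cauchy–Schwarz gives

$$(\mathbb E_pv-v_y)^2\le\frac{1-p_y}{p_y}\operatorname{Var}_p(v).$$

For the logistic loss $\phi(m)=\ln(1+e^{-m})$, we have $|\phi'|\le1$, $|\phi'''|\le\phi''\le1/4$ and $(\phi')^2/\phi''=e^{-m}=(1-p_y)/p_y$. For half the squared error, the corresponding ratio is the squared residual. In each case, Cauchy–Schwarz over the examples gives the stated $\chi^2$ for their average.

For both classification losses, (8) shows that $k$ deletions multiply the odds $(1-p_y)/p_y$ by at most $e^{2k/\lambda}$. Regularity of the full run therefore implies regularity of these other runs, with $\chi^2$ enlarged by that factor.

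### B.2 Proof of Lemma 3.1

Let $H_i(\tau)=\nabla^2\ell_{ti}(w_t+\tau z')/\lambda$, $\bar H_i=\int_0^1H_i(\tau)\,d\tau$ and $\bar H=\sum_i\bar H_i$. Subtracting the two optimality conditions of (1) gives

$$z-z'=\frac{\nabla F_t(w_t+z')-\nabla F_t(w_t)}\lambda=\bar Hz'. \tag{12}$$

Thus $D=\sum_iD_i$ with $D_i=\langle z',\bar H_iz'\rangle\ge0$. Expanding $\|z'+(z-z')\|^2$ gives $\|z\|^2-\|z'\|^2=2D+J^2$. With $y=Pv$, equation (12) also gives

$$\langle v,z'-Pz\rangle=-\sum_i\langle y,(\bar H_i-H_i)z'\rangle .$$

*Proof of (5).* The third derivative is symmetric and $\|y\|\le1$, so (2) implies

$$\Big|\frac d{d\tau}\langle y,H_i(\tau)z'\rangle\Big|\le R\,\langle z',H_i(\tau)z'\rangle .$$

Hence $|\langle y,(H_i(\tau)-H_i)z'\rangle|\le RD_i$ for all $\tau\in[0,1]$. Integrate over $\tau$, sum over $i$ and maximize over $v$.

*Proof of (6).* Let $a=\|X_iz'\|$. Integrating (2) along the segment gives $e^{-a}H_i\preceq\bar H_i\preceq e^aH_i$. The two quadratic forms therefore have the same kernel, and they can be diagonalized simultaneously with ratios $\theta_j\in[e^{-a},e^a]$. Since $(\theta_j-1)^2/\theta_j\le f(a)$, Cauchy–Schwarz in these coordinates yields

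$$|\langle y,(\bar H_i-H_i)z'\rangle|\le\sqrt{f(a)\,\langle y,H_iy\rangle\,D_i}.$$

Cauchy–Schwarz over $i$ gives (6).

*Proof of (7).* The function

$$h(u)=\big[F_t(w_t+u)-F_t(w_t)-\langle\nabla F_t(w_t),u\rangle\big]/\lambda$$

is convex and nonnegative, and $\nabla h(z')=z-z'$ by (12). So $h(z)\ge h(z')+J^2\ge J^2$. With $a_i=\|X_iz\|$, Taylor's formula and (2) give

$$h(z)\le\sum_i\langle z,H_iz\rangle\int_0^1(1-\tau)e^{\tau a_i}\,d\tau .$$

The integral equals $(e^{a_i}-1-a_i)/a_i^2$, or $1/2$ if $a_i=0$, and is at most $f(a_i)/a_i^2$. □

### B.3 Proof of Proposition 3.2

A retained step does not increase $\|z_t^S\|$, by Lemma 3.1. A deleted step adds $w_{t-1}-w_t=\nabla F_t(w_t)/\lambda$, which has norm at most $L/\lambda$. This proves the first bound in (8).

The $j$-th deleted step increases $\|z_t^S\|^2$ by at most $(2j-1)(L/\lambda)^2$. Since $z_0^S=0$, the total decrease at retained steps is at most the sum of these amounts, which is at most $(kL/\lambda)^2$.

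The error $z_t^S-\hat z_t$ is unchanged at deleted steps. At a retained step its norm grows by at most $RD$, by (5) and $\|P_t\|\le1$. The values of $2D$ sum to at most $(kL/\lambda)^2$ by (8). □

## C Missing Details from Section 4

### C.1 Proof of Theorem 4.1

**Normalization.** The change of variable $w\mapsto Rw$ replaces $(\lambda,L,M,R,\chi)$ by $(\lambda/R^2,L/R,M/R^2,1,\chi)$ and multiplies both sides of (10) by $R^2$. The case $R=0$ follows by letting $R\downarrow0$. We may therefore assume $R=1$, so that $\|z_t^S\|\le B$ by (8). Set

$$\zeta^2=\frac2\lambda\Big[\Big(1+\frac M\lambda\Big)\chi^2+MB^2\Big],\qquad \theta=3+\frac{6M}\lambda,\qquad \Lambda=\frac{1+\theta}2 .$$

Then $V_k=k\zeta^2e^{1+B+\Lambda B^2}$.

**Properties of $f$.** We use three elementary facts.

- **(F1)** We have $f(u)\ge u^2$, the ratio $f(u)/u^2$ increases with $|u|$, and $x\mapsto f(\sqrt x)$ is convex and vanishes at $0$. These follow from the power series.
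- **(F2)** We have $\sqrt{f(a+b)}\le e^{|b|/2}\big(\sqrt{f(a)}+|b|\big)$. It suffices to take $a,b\ge0$. Apply the addition formula for $\sinh$, with $\cosh(a/2)\le1+\sinh(a/2)$ and $2\sinh(b/2)\le be^{b/2}$.
- **(F3)** The function $\sqrt f$ is $e^{B/2}$-Lipschitz on $[-B,B]$.

**The invariant.** Define nonincreasing weights by $\omega_0^S=p_S/(ke^B\zeta^2)$ and

$$\omega_t^S=\begin{cases}\omega_{t-1}^S/(1+1/k),&t\in S,\\[2pt] \omega_{t-1}^S\exp\big(-\Lambda(\|z_{t-1}^S\|^2-\|z_t^S\|^2)\big),&t\notin S.\end{cases}$$

We prove by induction on $t$ that

$$\sum_S\omega_t^S\,f(\langle v,z_t^S\rangle)\le1\qquad\text{for every unit vector }v. \tag{$*$}$$

This implies the theorem, because $f(u)\ge u^2$ and (8) gives $\omega_T^S\ge\omega_0^Se^{-1-\Lambda B^2}=p_S/V_k$.

At $t=0$ every influence is zero. Assume $(*)$ at time $t-1$. Suppressing the index $S$, write $z,\omega$ for the values at time $t-1$ and $z',\omega'$ for those at time $t$. When $t\notin S$, let $D,J$ be as in Lemma 3.1.

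Let $X$ be any matrix with $\|X\|_F\le1$ and nonzero rows $r_j$. Then $\|Xz\|^2=\sum_j\|r_j\|^2\langle r_j/\|r_j\|,z\rangle^2$. Jensen's inequality, (F1) and the induction hypothesis give

$$\sum_S\omega\,f(\|Xz\|)\le\|X\|_F^2 . \tag{13}$$

Fix a unit vector $v$, put $Q=I-P$, and define the nonnegative numbers

$$\alpha_{\rm old}=\|Pv\|^2,\qquad \alpha_i=\langle Pv,H_iPv\rangle,\qquad \alpha_{\rm new}=\langle v,Qv\rangle .$$

Since $P(I+H)P=P$,

$$\alpha_{\rm old}+\sum_i\alpha_i+\alpha_{\rm new}=1. \tag{14}$$

The three parts will pay, respectively, for the linear image of the old influences, the nonlinear errors, and the deletion of task $t$.

**Step 1: a preliminary bound after the update.** By (F1), $u^2f(a)/a^2\le f(u)+f(a)$ for all $u,a$. Take spectral decompositions $H_i=\sum_j\nu_{ij}e_{ij}e_{ij}^\top$. Then (7) and (13) give

$$\sum_{S\not\ni t}\omega J^2\le\sum_{i,j}\nu_{ij}\sum_S\omega\big[f(\langle e_{ij},z\rangle)+f(\|X_iz\|)\big]\le2\operatorname{tr}H\le\frac{2M}\lambda .$$

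For $t\notin S$ we have $\|X_iz'\|\le\|X_iz\|+J$. Also $2e^J\le2e^{1/4}e^{J^2}\le3e^{J^2}$. By (F2),

$$f(\|X_iz'\|)\le3e^{J^2}\big(f(\|X_iz\|)+J^2\big).$$

Summing and using (13), we obtain for every $i$

$$\sum_{S\not\ni t}\omega\,e^{-J^2}f(\|X_iz'\|)\le\theta. \tag{15}$$

**Step 2: requests that retain task $t$.** Let $\eta=\langle v,z'-Pz\rangle$ and $G=\sum_i\alpha_if(\|X_iz'\|)$. By (5) and (6), $|\eta|\le D$ and $|\eta|\le\sqrt{DG}$. Apply (F2), using the first bound in the exponent and the second in the additive term. Together with Cauchy–Schwarz, this gives

$$f(\langle v,z'\rangle)\le e^D\Big(\sqrt{f(\langle Pv,z\rangle)}+\sqrt{DG}\Big)^2\le e^D(1+\theta D)\Big(f(\langle Pv,z\rangle)+\frac G\theta\Big).$$

Now $e^D(1+\theta D)\le e^{2\Lambda D}$, while $\omega'=\omega e^{-2\Lambda D-\Lambda J^2}$ and $\Lambda\ge1$. Hence

$$\omega'f(\langle v,z'\rangle)\le\omega f(\langle Pv,z\rangle)+\omega e^{-J^2}G/\theta .$$

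By (15), the last terms sum over $S\not\ni t$ to at most $\sum_i\alpha_i$.

**Step 3: requests that delete task $t$.** Here $z'=z+g$ with $g=\nabla F_t(w_t)/\lambda$, so

$$\langle v,z'\rangle-\langle Pv,z\rangle=\langle v,Qz+g\rangle.$$

From $H\preceq(M/\lambda)I$ we get $Q\preceq(M/\lambda)I$ and $H\preceq(1+M/\lambda)Q$. Therefore, using (3),

$$\langle v,Qz\rangle^2\le\alpha_{\rm new}\frac{MB^2}\lambda,\qquad \langle v,g\rangle^2\le\frac{\chi^2}\lambda\langle v,Hv\rangle\le\alpha_{\rm new}\frac{\chi^2}\lambda\Big(1+\frac M\lambda\Big).$$

Thus $\langle v,Qz+g\rangle^2\le\zeta^2\alpha_{\rm new}$. Both $\langle v,z'\rangle$ and $\langle Pv,z\rangle$ lie in $[-B,B]$, so (F3) and Young's inequality yield

$$f(\langle v,z'\rangle)\le(1+1/k)\,f(\langle Pv,z\rangle)+(1+k)\,e^B\zeta^2\alpha_{\rm new}.$$

Multiplying by $\omega'=\omega/(1+1/k)$ and using $\omega\le\omega_0^S$ gives

$$\omega'f(\langle v,z'\rangle)\le\omega f(\langle Pv,z\rangle)+p_S\,\alpha_{\rm new}.$$

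The last terms sum over $S\ni t$ to at most $\alpha_{\rm new}$.

**Step 4: summation.** By (13) with $X=(Pv)^\top$, we have $\sum_S\omega f(\langle Pv,z\rangle)\le\alpha_{\rm old}$. Steps 2 and 3 therefore bound the left side of $(*)$ by $\alpha_{\rm old}+\sum_i\alpha_i+\alpha_{\rm new}$, which equals $1$ by (14). □

### C.2 Proofs of Corollary 4.2 and Proposition 4.3

For part 1 of the corollary, give weight one to each of the disjoint requests and take the trace in (10). For part 2, take the union of a maximal disjoint family of $\gamma$-remembered requests of size at most $k$. For part 3, give weight one to every singleton and evaluate (10) at $x$.

For the proposition, draw the elements of $S$ one at a time. Let $\xi_j$ be the change in the final model caused by the $j$-th deletion, and put $c=V_1/(T-k+1)$. Condition on the first $j-1$ draws and apply Theorem 4.1, with singleton requests, to the remaining stream. This gives

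$$\mathbb E[\xi_j\xi_j^\top\mid\text{earlier draws}]\preceq cI.$$

Each conditional mean therefore has norm at most $\sqrt c$. The centered increments are martingale differences, each with second moment at most $dc$. Hence

$$\big(\mathbb E\|z_T^S\|^2\big)^{1/2}\le k\sqrt c+\sqrt{kdc},$$

and squaring gives (11). □

## D Missing Details from Section 5

*Proof of Theorem 5.1.* Stage I does not depend on the requests. Fix $S$ with $|S|\le k$, and follow the distance between $w_t^{-(S\cap K)}$ and $w_t^{-S}$ during the execution.

At a learning step, either both models skip the task or both undergo the nonexpansive proximal map $\mathcal A_t$. Removing $s$ from $K$ changes the first model only if $s\in S$, and then by at most $\gamma/k$. The distance is thus always at most $\gamma$. Certification follows from (4).

To bound the core at time $t$, let $n=4k^3dV_k/\gamma^2$. For each $Y\subseteq[t]$ with $|Y|<k$, apply Corollary 4.2(2) to the stream without $Y$. We obtain a set $U(Y)\subseteq[t]\setminus Y$ of size at most $n$ that meets every $C\subseteq[t]\setminus Y$ satisfying

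$$|C|\le k,\qquad \|w_t^{-(Y\cup C)}-w_t^{-Y}\|>\gamma/(2k).$$

Suppose $s$ survives pruning. Then some $A\not\ni s$ with $|A|<k$ has $\|w_t^{-(A\cup\{s\})}-w_t^{-A}\|>\gamma/k$. For any $Y\subseteq A$, the triangle inequality shows that $A\setminus Y$ or $(A\setminus Y)\cup\{s\}$ is such a set $C$. So $U(Y)$ contains $s$ or an element of $A\setminus Y$.

Start from $Y=\emptyset$ and add these elements of $A$ until $s$ appears. This produces a sequence $y_1,\dots,y_j=s$ with $j\le k$ and $y_i\in U(\{y_1,\dots,y_{i-1}\})$. There are at most $\sum_{j=1}^kn^j\le(1+n)^k$ such sequences, so $|K|\le N_k$.

Before pruning, the core has at most $N_k+1$ elements, and hence at most $(N_k+2)^k$ subsets of size at most $k$. For $k=1$, every surviving task is $\gamma$-remembered, so Corollary 4.2(1) applies directly. □

## E Missing Details from Section 6

Let $\sigma(u)=1/(1+e^{-u})$. We specify a logistic task by its feature $x$ and its *margin* $m$ in the full run. That is, we set $w_t=w_{t-1}+\sigma(-m)x/\lambda$ and choose the offset $c=m-\langle x,w_t\rangle$. Then $w_t$ solves (1), and (3) holds with $\chi^2=e^{-m}$.

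### E.1 Proof of Proposition 6.1

Put $r^2=\lambda d/(8T)\le1$ and $b=r/(2\lambda)$, so that $b^2=d/(32\lambda T)$. Use $T/d$ blocks of tasks, all with margin zero. The features in each block are $r$ times an orthonormal basis.

*Part 1.* Take the standard basis in every block, so that the coordinates evolve separately. A deleted task on coordinate $j$ subtracts $b$ from the $j$-th coordinate of the influence. By (12), a retained one divides that coordinate by a number in $[1,1+r^2/(4\lambda)]$. The product of these divisors is at most $e^{1/32}$.

If $S$ contains $n_j$ tasks on coordinate $j$, it follows that

$$\|z_T^S\|^2\ge e^{-1/16}b^2\sum_jn_j^2\ge e^{-1/16}b^2\max\{k,k^2/d\}\ge\frac{k(k+d)}{70\lambda T}.$$

In any run, margins are at least $-rbT/d=-1/16$, so $\chi^2=2$ suffices.

For $k\le T/d$, the first coordinate supplies at least $T/(2dk)$ disjoint requests of size $k$. Their influences are parallel, and each has squared norm at least $e^{-1/16}k^2b^2$. These squared norms sum to at least $k/(70\lambda)$.

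*Part 2.* Take $T=d\lfloor1/(10^4\lambda\gamma^2)\rfloor$. The hypotheses give $T\ge\lambda d/8$, $T\ge d/(2\cdot10^4\lambda\gamma^2)$ and $b>16\gamma$.

For any choice of bases, delete one task $s$, and let $\bar H_t$ be the matrices in (12). Then

$$z_T^{\{s\}}+\frac{x_s}{2\lambda}=-\sum_{t>s}\bar H_tz_t^{\{s\}},\qquad \sum_{t>s}\bar H_t\preceq\sum_t\frac{x_tx_t^\top}{4\lambda}=\frac I{32}.$$

Lemma 3.1 gives $\sum_{t>s}\langle z_t^{\{s\}},\bar H_tz_t^{\{s\}}\rangle\le b^2/2$. By Cauchy–Schwarz,

$$\|z_T^{\{s\}}+x_s/(2\lambda)\|\le b/8. \tag{16}$$

The unit sphere of an $n$-dimensional space contains at least $2^{n/2}$ points at mutual distance at least $1/2$. To see this, greedily choose normalized sign vectors at Hamming distance at least $n/16$, noting that a Hamming ball of that radius has at most $2^{n/2}$ points.

Build each basis one vector at a time, choosing from such a set in the orthogonal complement of the vectors already in that block. This gives at least $2^{Td/4}$ streams. At the first index $s$ where two streams differ, (16) shows that their influences $z_T^{\{s\}}$ are at distance at least $b/2-b/4>4\gamma$.

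If these streams led to the same memory state, the algorithm would answer the empty request identically on both, and likewise the request $\{s\}$. Their influences would then be within $4\gamma$, a contradiction. So at least $Td/4\ge d^2/(10^5\lambda\gamma^2)$ bits are needed. □

### E.2 Proof of Proposition 6.2

By (12), a retained task with unit feature $x$ and margin $m$ changes only the component $u=\langle x,z\rangle$ of an influence. The new value $u'$ satisfies

$$u'=u+\big(\sigma(-m-u')-\sigma(-m)\big)/\lambda. \tag{17}$$

This map is continuous and increasing, and $u'$ lies between $0$ and $u$. Its only fixed point is $0$.

Let $h=k/(4\sqrt2\lambda)\ge k/(6\lambda)$ and $N=\lfloor e^h/10\rfloor$. We may assume $N\ge1$. Choose $m\ge h$ so large that $\kappa:=\sigma(-m)/\lambda\le he^{-h}$. Then choose an integer $n$ with $4he^{-h}\le n\kappa\le5he^{-h}$. The stream has $N$ rounds, each consisting of three phases:

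1. $k$ tasks with feature $-e_1$ and margin $0$, which form the request of this round;
2. $n$ tasks with feature $x=(e_2-e_1)/\sqrt2$ and margin $m$;
3. $n'$ tasks with feature $e_1$ and margin $0$.

As $n'\to\infty$, the effect of phase 3 on influences converges, uniformly on bounded sets, to the projection onto the $e_2$-axis. We first analyze this limit. Inductively, the influences of earlier requests enter each round on the nonnegative $e_2$-axis. Phase 1 leaves them unchanged and creates the new influence $(k/(2\lambda))e_1$.

In phase 2, the new influence starts at $u=-2h$. Whenever $u'\le-h$,

$$\frac{\sigma(-m-u')}{\sigma(-m)}\ge\frac{1+e^m}{1+e^{m-h}}\ge\frac{e^h}2 ,$$

so (17) gives $u'-u\ge\kappa e^h/4$. Since $n\kappa e^h/4\ge h$, the phase ends with $u\ge-h$. The second coordinate of the new influence is then at least $h/\sqrt2$.

An earlier influence has $u\ge0$, and by (17) it loses at most $\kappa$ per step along $x$. Its second coordinate therefore falls by at most $5he^{-h}/\sqrt2$ per round.

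After all $N$ rounds, every request has second coordinate at least $h/(2\sqrt2)=k/(16\lambda)$. By continuity, a sufficiently large finite $n'$ gives at least $k/(17\lambda)$. All margins in the full run are nonnegative, so it is regular with $\chi=1$. □

### E.3 Proof of Proposition 6.3

Let $p=1/(2\lambda+1)$, $\rho=\lambda/(\lambda+1)$ and $w_0=(-p,1-p)$. The first task maps $x<1$ to $\rho x+1-\rho$, and the third maps $x>-1$ to $\rho x-(1-\rho)$. The full run thus moves to $(p,1-p)$, is fixed by the second task, and returns to $w_0$. Its residuals are $1-p$, $0$ and $1-p$.

Delete one occurrence of the first task, and write its influence as $(-a,b)$. Initially $a=2p$ and $b=0$. The second task decreases $a$ and increases $b$ by the same amount $(a-b)_+/(\lambda+2)$. Each of the other two tasks multiplies $a$ by $\rho$ and leaves $b$ unchanged. Their hinges remain active because $0\le a\le2p$ throughout. In particular, $b$ never decreases.

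Let $(a_j,b_j)$ be the values just before the $j$-th subsequent occurrence of the second task, counting from $j=0$. By induction, $a_j\ge2p\rho^{2j}-b_j$. For $j\le\lambda/4$, Bernoulli's inequality gives $\rho^{2j}\ge1/2$.

Suppose that at least $\lfloor\lambda/4\rfloor$ full cycles follow the cycle of the deleted task, and let $b_*$ be the final value of $b$. If $b_*<p/2$, each step $j\le\lambda/4$ increases $b$ by at least $(p-2b_*)/(\lambda+2)$. There are $\lfloor\lambda/4\rfloor+1\ge(\lambda+2)/6$ such steps, so $b_*\ge(p-2b_*)/6$. In either case,

$$b_*\ge\frac p8=\frac1{16\lambda+8}.$$

This applies to the first task of each of the first $n-\lfloor\lambda/4\rfloor$ cycles. □
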